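# Relative-scale minimization with one Euclidean metric, and sparse linear programming in a nearly quadratic number of arithmetic operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the maximum of $m$ linear forms with zero sum can be minimized over an affine subspace with relative accuracy $\delta$ using $O(\sqrt m\ln m+\sqrt{m/\delta})$ projections in one fixed Euclidean metric, plus polynomial side work. The estimate based on asphericity is $O(m\ln m/\delta)$. For $\delta\ge 1/m$, no deterministic method based on these projections can avoid the term $\sqrt{m/\delta}$.

The same scheme halves a bound on the duality gap of a linear program, within a wide neighborhood of the central path, by solving $O(\sqrt m)$ linear systems with a *single* matrix. Consequently, a linear program in standard form, with $m$ variables, $Z\ge m$ nonzero coefficients, independent equations and a known bound on a solution, can be solved with accuracy $\epsilon$ in $\tilde O(mZ\ln\frac1\epsilon)$ expected operations of exact real arithmetic. Up to logarithms, this is the cost of solving one linear system by conjugate gradients. For $Z=O(m)$ it is nearly quadratic. Fast matrix multiplication is not used. We make no claim about bit complexity.

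**Keywords:** Convex optimization, relative accuracy, complexity bounds, splitting methods, sparse linear programming, optimal methods.

## 1 Introduction

**Motivation.** Nesterov [17] proposed to minimize a homogeneous convex function over an affine subspace in two phases. First, one Euclidean metric is chosen and its matrix is inverted. Then a gradient scheme runs in this metric. Relative accuracy $\delta$ is reached in $O(\frac1{\alpha\delta}\ln\frac1\alpha)$ iterations, where $\alpha$ measures the asphericity of the objective.

All applications in [17] have symmetric objectives. For the polyhedral ones $\alpha=1/\sqrt m$, so at fixed accuracy the gradient scheme needs about as many iterations as an interior-point method, with only one matrix. However, a general linear program leads to the non-symmetric function
$$
f(y)=\max_{1\le i\le m}\langle a_i,y\rangle,\qquad \sum_{i=1}^m a_i=0. \tag{1.1}
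$$
For this function, Lemma 1 of [17] gives only $\alpha\approx 1/m$. The simplex shows that no other ellipsoid does better in the worst case. Thus the $\sqrt m$ iteration count of interior-point methods seems to depend on their changing metric.

We show that one metric is enough. Our results are as follows.

1. The function (1.1) can be minimized with relative accuracy $\delta$ by $O(\sqrt m\ln m+\sqrt{m/\delta})$ projections in the metric of [17] (Theorem 2). For $\delta\ge1/m$, deterministic methods need $\Omega(\sqrt{m/\delta})$ such projections (Theorem 3).
2. From a point in a wide neighborhood of the central path, the duality gap of a linear or convex quadratic program can be reduced by a factor $\epsilon$ with $O(\ln\frac1\epsilon)$ matrices, each used in $O(\sqrt m)$ linear systems (Theorem 4).
3. A sparse linear program with a known bound on a solution can be solved in $\tilde O(mZ\ln\frac1\epsilon)$ expected arithmetic operations (Theorem 5 and Corollary 1). A similar bound holds for convex quadratic minimization over a box.

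For fixed $\delta$, each iteration does $\tilde O(m^{3/2})$ operations besides the projections. The third result uses a Krylov solver and relies on exact arithmetic, as does the finite termination of conjugate gradients. It gives no improvement for dense matrices.

**Earlier work.** The estimates of [17] were refined by better roundings [18] and better restarts [19], but they remain proportional to $1/(\alpha\delta)$. The method of Karmarkar, O'Carroll and Sidford [7] solves a matrix game with accuracy $\epsilon$ in $\tilde O(\epsilon^{-2/3})$ matrix-vector products. Its direct application to (1.1) gives about $(m/\delta)^{2/3}$ projections.

Path-following methods with partial updating [8, 10, 21] make $O(\sqrt m)$ steps and $O(m)$ rank-one corrections per halving of the gap. If the matrix is rebuilt every $j$ steps, the usual accounting gives $\sqrt m/j$ matrices and $j\sqrt m$ linear systems. The product of these numbers is $m$. In Theorem 4 it is $O(\sqrt m)$.

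Up to lower-order factors, the best operation counts known to us for $m$ variables and $n$ equations are $\sqrt n(Z+n^2)$ [12], $mn+n^{2.5}$ [2], and those of [4, 6]. The last are no smaller than $m^{\max\{\omega,\,2+1/18\}}$, where $\omega$ is the exponent of matrix multiplication. When $n$ and $Z$ are of order $m$, all of them exceed $m^2$ by a power of $m$, even if $\omega=2$.

Our scheme starts from Douglas–Rachford splitting [14, 20], applied to the equations of the central path as in [13]. The new element is to *freeze* a coordinate once its accumulated residual reaches a threshold, and to enforce its constraint directly afterwards. Separate treatment of a few troublesome constraints goes back at least to width reduction [3], where it changes the metric. Counting frozen coordinates by the Euclidean norm is familiar from discrepancy theory [15]. Lemma 1 below is a version of the classical method of [10], and Lemma 2 is essentially due to Eberly, Giesbrecht, Giorgi, Storjohann and Villard [5].

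**Contents.** Section 2 introduces the primal-dual model and an auxiliary centering procedure. Section 3 presents the main scheme. In Section 4 we apply it to (1.1) and prove the lower bound. In Section 5 we restart the scheme to obtain high accuracy, and we count its operations. Section 6 contains the applications.

**Notation.** We write $\|\cdot\|$ for the standard Euclidean norm, $\mathbf 1$ for the vector of ones, and $x_S$ for the restriction of $x$ to an index set $S$. Products, quotients, absolute values and square roots of vectors are taken componentwise. An *operation* is an exact arithmetic operation, square root or comparison of real numbers. Randomized procedures may also draw random bits. The symbol $\tilde O$ hides a fixed power of $\ln m$, and $m\ge2$.

## 2 Monotone pairs and partial centering

Let $\mathcal A\subset R^m\times R^m$ be an affine subspace of dimension $m$ which is *monotone*:
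$$
\langle x-x',s-s'\rangle\ge0\qquad\text{for all }(x,s),(x',s')\in\mathcal A. \tag{2.1}
$$
We assume that a pair $(x^0,s^0)\in\mathcal A$ with positive entries is known. By (2.1), the *gap* $\langle x,s\rangle$ is a convex function on $\mathcal A$.

If $(\Delta x,\Delta s)$ is a direction of $\mathcal A$ and $\Delta x+\Delta s=0$, then (2.1) gives $\Delta x=\Delta s=0$. Hence the map $(x,s)\mapsto x+s$ is a bijection of $\mathcal A$ onto $R^m$. There is therefore a matrix $\Pi$ such that the directions of $\mathcal A$ are exactly the pairs
$$
(\Pi\Delta u,\ \Delta u-\Pi\Delta u),\qquad \Delta u\in R^m.
$$
Our methods access $\mathcal A$ only by applying $\Pi$ to vectors.

**Example 1** *In linear programming, $\mathcal A=(x^0+L)\times(s^0+L^\perp)$ for a linear subspace $L$. Then $\Pi$ is the orthogonal projection onto $L$.* □

For $\mu>0$, we call a pair $(x,s)$ *$\mu$-centered on $S$* if
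$$
x_S>0,\qquad s_S>0,\qquad \|x_Ss_S-\mu\mathbf 1\|\le\mu/4 .
$$
When $S=\{1,\dots,m\}$, we simply call it *$\mu$-centered*. The next lemma shows that centering on a small set is cheap.

**Lemma 1** *Let $|S|=k$, and let the principal submatrix $\Pi_{SS}$ be known. Suppose we are given $\mu>0$, numbers $u_i$ for $i\notin S$, and $\Gamma\ge m$ such that $x_i^0,s_i^0,\mu\in[1/\Gamma,\Gamma]$ and $|u_i|\le\Gamma$. Then we can find a pair $(x,s)\in\mathcal A$ which is $\mu$-centered on $S$ and satisfies*
$$
x_i+s_i=u_i,\qquad i\notin S .
$$
*This takes at most two applications of $\Pi$ and $O(m+k^3\ln\Gamma)$ other operations.*

**Proof:**
For $k=0$ one application of $\Pi$ suffices. Let $k\ge1$. We move from $(x^0,s^0)$ inside $\mathcal A$ by approximate Newton steps. For $i\in S$ we store positive numbers $\hat x_i,\hat s_i$ with
$$
|x_i/\hat x_i-1|\le\tfrac1{20},\qquad |s_i/\hat s_i-1|\le\tfrac1{20}. \tag{2.2}
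$$
Initially, and whenever a step violates (2.2) for an index $i$, we reset $(\hat x_i,\hat s_i):=(x_i,s_i)$. For $i\notin S$ put $\hat x_i=\hat s_i=1$.

*One step.* For a positive target $w\in R^S$, let $E(w)=\|(x_Ss_S-w)/\sqrt w\|$. Suppose that $\tau>0$ and $r\in R^m$ satisfy
$$
w\ge\tau\mathbf 1,\qquad E(w)\le\sqrt\tau/8,\qquad r_S=0,\qquad \|r\|\le\sqrt\tau/8. \tag{2.3}
$$
Define a direction $(\Delta x,\Delta s)$ of $\mathcal A$ by
$$
\hat s_i\Delta x_i+\hat x_i\Delta s_i=w_i-x_is_i\quad(i\in S),\qquad
\Delta x_i+\Delta s_i=r_i\quad(i\notin S). \tag{2.4}
$$
Let $a=\Delta x\sqrt{\hat s/\hat x}$ and $b=\Delta s\sqrt{\hat x/\hat s}$. Since $\langle a,b\rangle\ge0$, we have
$$
\|a\|^2+\|b\|^2\le\|a+b\|^2=\sum_{i\in S}\frac{(w_i-x_is_i)^2}{\hat x_i\hat s_i}+\|r\|^2 .
$$
The same inequality for zero right-hand sides shows that the square system (2.4) is nonsingular for any positive $\hat x,\hat s$.

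By (2.3), $|x_is_i/w_i-1|\le\frac18$. Together with (2.2), this gives $\frac34w_i\le\hat x_i\hat s_i\le\frac54w_i$. Hence $\|a\|^2+\|b\|^2\le\frac73\cdot\frac\tau{64}\le\frac\tau{25}$, and
$$
\|\Delta x_S/\hat x_S\|\le\tfrac14,\qquad \|\Delta s_S/\hat s_S\|\le\tfrac14. \tag{2.5}
$$
So the full step keeps $x_S$ and $s_S$ positive. For $i\in S$,
$$
(x_i+\Delta x_i)(s_i+\Delta s_i)-w_i=(s_i-\hat s_i)\Delta x_i+(x_i-\hat x_i)\Delta s_i+a_ib_i .
$$
The first two terms together are at most $\frac1{20}\sqrt{\hat x_i\hat s_i}\,(|a_i|+|b_i|)$ in absolute value. Thus, after the step,
$$
E(w)\le\tfrac1{20}\sqrt{\tfrac52}\cdot\tfrac{\sqrt\tau}5+\tfrac{\sqrt\tau}{50}\le\tfrac{\sqrt\tau}{25}. \tag{2.6}
$$

*The sequence of targets.* We use targets $w(\tau)=\max\{x_S^0s_S^0,\tau\mathbf 1\}$ or $w(\tau)=\tau\mathbf 1$. Let $\theta=1/(20\sqrt k)$. Suppose that (2.6) holds, and that $\tau'$ differs from $\tau$ by a factor of at most $1+\theta$. For either family,
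$$
E(w(\tau'))\le\left(\tfrac{1+\theta}{25}+\theta\sqrt k\right)\sqrt{\tau'}\le\sqrt{\tau'}/8 .
$$
So (2.3) holds for the new target. We proceed in three phases.

1. With the first family and $r=0$, raise $\tau$ from $\Gamma^{-2}$, where $E=0$, to $576\Gamma^3$, where the two families coincide.
2. Make one step with $r_i=u_i-x_i^0-s_i^0$, $i\notin S$. This is allowed because $\|r\|^2\le9\Gamma^3=\tau/64$.
3. With the second family and $r=0$, lower $\tau$ to $\mu$.

There are $O(\sqrt k\ln\Gamma)$ steps. By (2.6), the final pair has the required properties.

*Cost.* In terms of $\Delta u=\Delta x+\Delta s$, we have $\Delta x_S=\Pi_{SS}\Delta u_S+(\Pi r)_S$. Thus (2.4) is a system for $\Delta u_S$ with the matrix
$$
\operatorname{diag}(\hat s_S)\,\Pi_{SS}+\operatorname{diag}(\hat x_S)(I-\Pi_{SS}).
$$
We maintain its inverse. A reset changes one row, and costs $O(k^2)$ operations by the Sherman–Morrison formula.

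Between two resets of index $i$, the quantities $|\Delta x_i|/\hat x_i+|\Delta s_i|/\hat s_i$ add up to more than $\frac1{20}$. By (2.5), their sum over $i\in S$ in one step is at most $\sqrt k/2$. Hence there are $O(k\ln\Gamma)$ resets.

During the process we update only the coordinates in $S$. The operator $\Pi$ is applied once in the second phase, and once at the end to recover $(x,s)$ from $x+s$. □

Taking $S=\{1,\dots,m\}$, we see that $\mathcal A$ contains a $\mu$-centered pair for every $\mu>0$.

## 3 Splitting scheme with frozen coordinates

The positive solutions of $x_is_i=\mu$ are parametrized by $z_i=x_i-s_i$. Our scheme compares the pair defined by $z$ with a pair in $\mathcal A$ that has the same sum, and corrects $z$ by the difference. Thus $z$ accumulates the residuals.

We confine $z$ to a cube. When $z_i$ reaches the boundary, index $i$ joins the set $S$. From then on it is handled by Lemma 1 and produces no residual.

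> **Method $F(\mu,\delta,R)$**  (3.1)
>
> Set $N=\lceil\sqrt{R/\delta}\,\rceil$, $K=\delta N$, $z=0$, $S=\emptyset$, $H=0$.
>
> **while** $H<N$ **do**
>
> 1. For $i\notin S$, set $u_i=\sqrt{z_i^2+4\mu}$, $\ x_i=\frac12(u_i+z_i)$, $\ s_i=\frac12(u_i-z_i)$.
> 2. By Lemma 1, find $(\tilde x,\tilde s)\in\mathcal A$, $\mu$-centered on $S$, with $\tilde x_i+\tilde s_i=u_i$ for $i\notin S$.
> 3. For $i\in S$, set $(x_i,s_i)=(\tilde x_i,\tilde s_i)$. Let $g=x-\tilde x=\tilde s-s$.
> 4. Take the largest $h\le\min\{1,N-H\}$ with $\|z-hg\|_\infty\le K$. Set $z:=z-hg$ and $H:=H+h$.
> 5. Add to $S$ every new index $i$ with $|z_i|=K$, and compute the $i$th column of $\Pi$.
>
> **Output:** $(\bar x,\bar s)=\frac1N\sum h\,(\tilde x,\tilde s)$, the sum being over all iterations.

The key fact is that few coordinates can freeze.

**Theorem 1** *Let $0<\delta\le R$ and $0<\mu\le\delta R$. Assume that some $\mu$-centered pair $(x^*,s^*)\in\mathcal A$ satisfies $\|x^*-s^*\|_1\le R$. Then method (3.1) applies $\Pi$ at most $11N+2$ times. Its output belongs to $\mathcal A$ and satisfies*
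$$
\bar x_i>-\delta,\quad \bar s_i>-\delta,\quad (\bar x_i+\delta)(\bar s_i+\delta)\ge\tfrac34\mu\quad(1\le i\le m),\qquad
\langle\bar x,\bar s\rangle\le\tfrac54m\mu. \tag{3.2}
$$
*If $m,R\le\Gamma$ and $x_i^0,s_i^0,\mu\in[1/\Gamma,\Gamma]$, the number of other operations is $O(mN+N^4\ln\Gamma)$.*

**Proof:**
In every iteration the pair $(x,s)$ is $\mu$-centered, although it need not lie in $\mathcal A$. Also $g_S=0$, so frozen coordinates of $z$ stay equal to $\pm K$. We write $z^+=z-hg$.

*The number of frozen coordinates.* Any $\mu$-centered pair satisfies $\|\sqrt{xs}-\sqrt\mu\,\mathbf 1\|\le\sqrt\mu/4$. Since $x_is_i^*+x_i^*s_i\ge2\sqrt{x_is_ix_i^*s_i^*}$, we get
$$
\langle x-x^*,s-s^*\rangle\le\|\sqrt{xs}-\sqrt{x^*s^*}\|^2\le\mu/4 .
$$
Let $z^*=x^*-s^*$. Note that $x_i-s_i=z_i$ whenever $g_i\ne0$. Applying (2.1) to $(\tilde x,\tilde s)=(x-g,s+g)$ and $(x^*,s^*)$, we obtain
$$
0\le\langle x-x^*-g,\ s-s^*+g\rangle\le\tfrac\mu4+\langle g,z-z^*\rangle-\|g\|^2 .
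$$
As $0<h\le1$, it follows that
$$
\|z^+-z^*\|^2=\|z-z^*\|^2-2h\langle g,z-z^*\rangle+h^2\|g\|^2\le\|z-z^*\|^2+\tfrac12h\mu .
$$
We sum these inequalities starting from $z=0$ and cancel $\|z^*\|^2$. At any moment of the process,
$$
\|z\|^2\le2\langle z,z^*\rangle+\tfrac12N\mu\le2\|z\|_\infty\|z^*\|_1+\tfrac12KR\le3KR. \tag{3.3}
$$
On the other hand, $\|z\|^2\ge|S|K^2$. Hence
$$
|S|\le\frac{3R}{K}=\frac{3R}{\delta N}\le3N .
$$

*Cost.* Every iteration has $h=1$, or enlarges $S$, or is the last one. So there are at most $4N+1$ iterations. Each applies $\Pi$ at most twice in Step 2. Step 5 adds at most $3N$ applications in total. Since $u_i\le K+2\sqrt\mu\le4\Gamma$, Lemma 1 gives the bound on the other operations.

*Feasibility.* The output is a convex combination of points of $\mathcal A$. Let $(x',s')=\frac1N\sum h\,(x,s)$. This pair is positive, and by the Cauchy–Schwarz inequality
$$
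\sqrt{x_i's_i'}\ge\tfrac1N\sum h\sqrt{x_is_i}\ge\sqrt{3\mu/4}.
$$
The final value of $z$ is $-\sum hg$. Therefore $\bar x=x'+z/N$ and $\bar s=s'-z/N$, where $\|z/N\|_\infty\le\delta$. This proves the componentwise inequalities in (3.2).

*The gap.* In each iteration,
$$
h\langle\tilde x,\tilde s\rangle=h\langle x,s\rangle+h\langle g,z\rangle-h\|g\|^2
\le\tfrac54hm\mu+\tfrac12\left(\|z\|^2-\|z^+\|^2\right).
$$
The last terms add up to a nonpositive number. It remains to use convexity of the gap on $\mathcal A$. □

The usual analysis of splitting methods depends on $\|z^*\|$, which in our applications can be of order $m$. This is where asphericity enters. In (3.3) that term cancels, and only the pairing of $\|z\|_\infty$ with $\|z^*\|_1$ remains.

## 4 Minimization in relative scale

Let $A$ be the $m\times n$ matrix whose rows are the vectors $a_i$ of (1.1). Assume that it has full column rank. We minimize $f(y)$ subject to a consistent system $Cy=b$ with $b\ne0$. In the variable $w=Ay$, the problem is
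$$
f^*=\min_{w\in\mathcal W}\ \max_{1\le i\le m}w_i, \tag{4.1}
$$
where $\mathcal W$ is an affine subspace of $\mathbf 1^\perp$ that does not contain the origin. Clearly $f^*>0$.

Write $\mathcal W=w^0+L_0$, where $L_0$ is a linear subspace and $w^0\perp L_0$. In this section a *projection* means an orthogonal projection onto $L_0$. In the variable $y$, this is a projection in the metric $A^TA$ used in [17].

**Theorem 2** *Given a point of $\mathcal W$ and $\delta\in(0,1]$, we can deterministically find $w\in\mathcal W$ with $\max_iw_i\le(1+\delta)f^*$ using*
$$
O\left(\sqrt m\ln m+\sqrt{m/\delta}\right)
$$
*projections and $\tilde O(m^2\delta^{-2}\ln\frac2\delta)$ other operations.*

**Proof:**
One projection gives $w^0$. Let $c=w^0/\|w^0\|$ and $L=L_0+\operatorname{span}\{c\}$. Consider the problem
$$
\psi^*=\max\{\psi(x):\ x\in\mathbf 1+L,\ x\ge0\},\qquad \psi(x)=\langle c,\mathbf 1-x\rangle, \tag{4.2}
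$$
in which $L\perp\mathbf 1$, $c\in L$ and $\|c\|=1$.

A feasible $x$ with $\psi(x)>0$ gives the point $w=\|w^0\|(\mathbf 1-x)/\psi(x)$ of $\mathcal W$, and $\max_iw_i\le\|w^0\|/\psi(x)$. Conversely, $w\in\mathcal W$ gives the feasible point $x=\mathbf 1-w/\max_iw_i$, and $\psi(x)=\|w^0\|/\max_iw_i$. So $f^*=\|w^0\|/\psi^*$, and it is enough to solve (4.2) with relative accuracy $\delta$. The point $\mathbf 1-c$ is feasible, and all feasible points have $\|x\|_1=m$. Hence $1\le\psi^*\le m$.

For $t>0$, let $\mathcal A_t=(\mathbf 1+L)\times(tc+L^\perp)$. This set contains the positive pair $(\mathbf 1,\ tc+(1+t)\mathbf 1)$. Its operator $\Pi$ does not depend on $t$ and costs one projection. On $\mathcal A_t$ we have
$$
\langle x,s\rangle=\langle\mathbf 1,s\rangle-t\psi(x). \tag{4.3}
$$

Suppose that $t\psi^*\le4m$ and $0<\eta\le1$. By (4.3), any $\eta$-centered pair in $\mathcal A_t$ has $\|x\|_1+\|s\|_1\le m+\frac54m+4m\le7m$. So Theorem 1 applies to $F(\eta,\eta,7m)$, with $\Gamma=9m/\eta$.

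Let $x^{\rm opt}$ solve (4.2). By (4.3) and (3.2),
$$
t(\psi^*-\psi(\bar x))=\langle\bar x,\bar s\rangle-\langle x^{\rm opt},\bar s\rangle\le\tfrac54m\eta+m\eta .
$$
Therefore the point $x'=(\bar x+\eta\mathbf 1)/(1+\eta)$, which is feasible for (4.2), satisfies
$$
t\psi^*\le(1+\eta)\,t\psi(x')+\tfrac94m\eta. \tag{4.4}
$$

Start with $t=1$ and $\eta=\frac14$. If $t\psi(x')<m$, then (4.4) gives $t\psi^*<2m$. In this case we double $t$ and repeat. After $O(\ln m)$ runs we obtain $t$ with $m\le t\psi^*\le4m$.

Finally, make one run with $\eta=\delta/6$. By (4.4), $(1-\frac38\delta)\psi^*\le(1+\frac16\delta)\psi(x')$. This implies $\psi^*\le(1+\delta)\psi(x')$. The cost estimates follow from Theorem 1. □

The main term of this estimate cannot be improved. To see this, we embed in (4.1) a hard linear equation of the kind used by Nemirovsky [16].

**Theorem 3** *Let $d=4T+3$ and $m>4d$. Consider a deterministic method which receives one point of $\mathcal W$, learns about $\mathcal W$ only through at most $T$ projections, and always returns a point $w\in\mathcal W$. Then for some problem (4.1),*
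$$
\max_iw_i\ge\left(1+\frac m{2d^2}\right)f^* .
$$
*Consequently, for $1/m\le\delta\le1$ and large $m$, relative accuracy $\delta$ requires $\Omega(\sqrt{m/\delta})$ projections.*

**Proof:**
Fix a unit vector $e_0\in R^d$, and let $\beta=m/(2d)$. For an orthogonal $d\times d$ matrix $Q$, let $\mathcal W$ consist of all vectors with zero sum of the form
$$
w=(\mathbf 1+r,\ \mathbf 1-r,\ a+q,\ a-q,\ a'),\qquad r=(I-Q)p-\beta e_0,\quad q=(I+Q)p,
$$
where $p,a\in R^d$ and $a'\in R^{m-4d}$. Then $\max_iw_i\ge1+\|r\|_\infty$. The method receives the point with $p=0$, $a=-\mathbf 1$, $a'=0$. Note that $p=\frac12(r+q+\beta e_0)$ can be read from $w$ without knowing $Q$.

The space $L_0$ is the orthogonal sum of a subspace independent of $Q$ and the range of the map
$$
Jp=\big((I-Q)p,\ -(I-Q)p,\ (I+Q)p,\ -(I+Q)p,\ 0\big).
$$
Since $J^TJ=8I$, a projection requires one product with $Q^T$ and one with $Q$.

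We answer these products while constructing $Q$. We keep an orthonormal chain $e_i,\dots,e_j$ with $i\le0\le j$, and a subspace $Y$ orthogonal to it. We commit to $Qe_l=e_{l+1}$ for $i\le l<j$, and to $Q=I$ on $Y$.

Given a query vector, we add to $Y$ its component orthogonal to the chain. Then we extend the chain by a unit vector orthogonal to both the chain and $Y$. It is placed on the right for a product with $Q$, and on the left for a product with $Q^T$. This determines the answer.

At the end, the chain, the subspace $Y$ and the vector $p$ of the output span at most $4T+2$ dimensions. Choose a unit vector $e_{j+1}$ orthogonal to all of them. Put $Qe_j=e_{j+1}$ and $Qe_{j+1}=-e_i$, and let $Q$ be the identity on the orthogonal complement of the chain. This orthogonal matrix agrees with all answers. Let $\ell\le d$ be the length of the completed chain.

For $y=e_i+\dots+e_{j+1}$ we have $(I-Q)^Ty=2e_{j+1}$. Hence the output satisfies $\langle y,r\rangle=-\beta$, and
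$$
\|r\|_\infty\ge\beta/\sqrt{\ell d}\ge m/(2d^2).
$$

It remains to show that $f^*=1$. Since $Q^\ell e_0=-e_0$, the vector $p=\frac\beta2\sum_{l=0}^{\ell-1}Q^le_0$ gives $r=0$ and $\|q\|_1\le2\sqrt d\,\|p\|\le m/2$. Take $a=\mathbf 1-|q|$, and let all entries of $a'$ equal $(2\|q\|_1-4d)/(m-4d)$. Then $w$ has zero sum and $\max_iw_i=1$. □

## 5 High accuracy with few metrics

For high accuracy we run (3.1) with constant parameters and rescale between runs. For $\nu>0$, define the wide neighborhood
$$
\mathcal N(\nu)=\{(x,s)\in\mathcal A:\ x,s>0,\ \ xs\ge\nu\mathbf 1,\ \ \langle x,s\rangle\le4m\nu\}.
$$
For a positive diagonal matrix $D$, the set $\{(Dx,D^{-1}s):(x,s)\in\mathcal A\}$ is again monotone. Denote its operator by $\Pi_D$.

**Theorem 4** *Let $(x,s)\in\mathcal N(\nu)$ and $D=\operatorname{diag}\sqrt{s/x}$. Then a pair in $\mathcal N(\nu/2)$ can be found deterministically with at most $61\sqrt m+13$ applications of the single operator $\Pi_D$, and $O(m^2\ln m)$ other operations.*

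**Proof:**
Apply to $\mathcal A$ the map $(x',s')\mapsto(Dx',D^{-1}s')/\sqrt\nu$, which divides all products $x_i's_i'$ by $\nu$. The given pair becomes $(v,v)$, where $v\ge\mathbf 1$ and $\|v\|^2\le4m$. We use it as $(x^0,s^0)$.

Let $(x^*,s^*)$ be a $1$-centered pair in the scaled set. By (2.1), $\langle x^*-v,s^*-v\rangle\ge0$. Hence
$$
\|x^*-s^*\|_1\le\langle v,x^*+s^*\rangle\le\langle x^*,s^*\rangle+\|v\|^2\le6m .
$$
So Theorem 1 applies to $F(1,\frac15,6m)$, with $N=\lceil\sqrt{30m}\,\rceil$ and $\Gamma=6m$. This gives the stated cost.

Define
$$
(x^+,s^+)=\tfrac56(\bar x,\bar s)+\tfrac16(v,v).
$$
Then $x^+\ge\frac56(\bar x+\frac15\mathbf 1)>0$, and similarly for $s^+$. By (3.2) and convexity of the gap,
$$
x_i^+s_i^+\ge\tfrac{25}{36}\cdot\tfrac34>\tfrac12,\qquad
\langle x^+,s^+\rangle\le\tfrac56\cdot\tfrac54m+\tfrac16\cdot4m<2m .
$$
Undoing the scaling, we get a pair in $\mathcal N(\nu/2)$. □

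We call this procedure a *stage*. Using only one matrix per stage pays off because $\sqrt m$ sparse systems with a common matrix cost little more than one run of conjugate gradients. To prove this, we need the following known result. It follows from the inversion formula of [11] and fast matrix Padé approximation [1], and is used in this form in [5].

**Fact.** *A nonsingular block Hankel matrix, consisting of $q\times q$ blocks of order $p$, can be preprocessed in $O(qp^3)$ operations so that any system with this matrix is then solved in $O(qp^2)$ operations. Both bounds hold up to a fixed power of $\ln(2pq)$.*

**Lemma 2** (cf. [5]) *Let $G$ be a symmetric positive definite matrix of order $n\le m$. Any $O(\sqrt m)$ systems with matrix $G$, whose right-hand sides arrive one after another, can be solved exactly by a randomized procedure. In expectation it uses $O(n+\sqrt m)$ products of $G$ with a vector and $\tilde O(m^2)$ other operations.*

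**Proof:**
Let $p=\lceil\sqrt m\,\rceil$ and $q=\lceil n/p\rceil$. After adding an identity block, we may assume that $G$ has order $pq\le n+p$. For scalars $\xi_j,\zeta_j$, put
$$
B=\operatorname{diag}(\xi_1I_p,\dots,\xi_qI_p)\,G,\qquad
U=(\zeta_1I_p,\dots,\zeta_qI_p)^T,\qquad
V=(U,BU,\dots,B^{q-1}U).
$$

We show by induction on $q$ that $\det V$ is a nonzero polynomial in $(\xi,\zeta)$. For $q=1$ it equals $\zeta_1^p$. For $q>1$, set $\xi_q=0$. Then the last block row of $V$ is $(\zeta_qI_p,0,\dots,0)$. So $\det V=\pm\zeta_q^p\det W$, where $W$ consists of the first $q-1$ block rows of $(BU,\dots,B^{q-1}U)$.

At $\zeta_q=0$ we have $W=B'V'$, where $B'$ and $V'$ are built in the same way from the leading submatrix of $G$ of order $p(q-1)$. That submatrix is positive definite. Hence $\det B'$ and, by induction, $\det V'$ are nonzero polynomials. This proves the claim.

The degree of $\det V$ is at most $pq^2$. Choose the scalars independently and uniformly from a set of at least $2pq^2$ integers. By the Schwartz–Zippel lemma, $V$ is nonsingular with probability at least $\frac12$.

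Since $B^TG=GB$, the blocks of $V^TGV$ are $U^TGB^{i+j}U$, $0\le i,j<q$. Thus this matrix is block Hankel. Its blocks are found with $O(pq)$ products and, as $U$ is sparse, $O(p^2q^2)$ other operations. We preprocess it by the Fact and use
$$
G^{-1}=V\,(V^TGV)^{-1}\,V^T .
$$
Multiplication by $V$ (Horner's rule) or by $V^T$ (successive powers of $B^T$) takes $O(q)$ products and $O(pq^2)$ operations. So the preprocessing and $O(p)$ systems together take $O(pq)$ products and $\tilde O(p^2q^2+qp^3)=\tilde O(m^2)$ operations.

We check each solution by one more product. If a check fails, or a computation breaks down or exceeds its operation bound, we draw new scalars. The expected number of draws is at most two. □

**Theorem 5** *Let $Z\ge m\ge n$. Suppose that for every positive diagonal $D$ there is a symmetric positive definite matrix $G_D$ of order $n$ such that:*

- *a product of $G_D$ with a vector takes $O(Z)$ operations;*
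- *an application of $\Pi_D$ takes one system with $G_D$ and $O(Z)$ operations.*

*Let $\epsilon\in(0,\frac12]$. Then from a pair in $\mathcal N(\nu)$ we can compute a positive pair in $\mathcal A$ with gap at most $4m\nu\epsilon$, in an expected number*
$$
\tilde O\left(\big((n+\sqrt m)Z+m^2\big)\ln\tfrac1\epsilon\right) \tag{5.1}
$$
*of operations. In particular, this number is $\tilde O(mZ\ln\frac1\epsilon)$.*

**Proof:**
Perform $\lceil\log_2\frac1\epsilon\rceil$ stages of Theorem 4. Solve the systems of each stage by Lemma 2. □

## 6 Application examples

### 6.1 Linear programming

Let $A$ be an $m\times n$ matrix of full column rank, with rows $a_i$ and at most $Z$ nonzero entries, where $Z\ge m$. Consider the problem
$$
\phi^*=\min\{\langle c,x\rangle:\ A^Tx=b,\ x\ge0\}. \tag{6.1}
$$
Here $\mathcal A=\{x:A^Tx=b\}\times(c+\operatorname{range}A)$. For nonnegative pairs in $\mathcal A$ we have $\langle c,x\rangle-\phi^*\le\langle x,s\rangle$. Moreover,
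$$
\Pi_D=I-D^{-1}A\,G_D^{-1}A^TD^{-1},\qquad G_D=A^TD^{-2}A .
$$
So Theorem 5 applies. A starting pair is supplied by a standard embedding.

**Corollary 1** *Suppose that (6.1) has an optimal solution with $\|x\|_1\le\rho$, where $\rho>0$ is known. For $\epsilon\in(0,\frac12]$, we can find $x\ge0$ with*
$$
\langle c,x\rangle\le\phi^*+\epsilon\rho\|c\|_\infty,\qquad \|A^Tx-b\|\le\epsilon\rho\max_i\|a_i\|
$$
*in the expected number (5.1) of operations.*

**Proof:**
By scaling, assume that $\rho=m$, and that $\|c\|_\infty=1$ or $c=0$. Let $\eta=\epsilon/(8(m+2))$. Consider the problem of minimizing $\eta\langle c,x\rangle+\theta$ subject to
$$
A^Tx+\theta(b-A^T\mathbf 1)=b,\qquad \langle\mathbf 1,x\rangle+\xi+\theta=m+2,\qquad (x,\xi,\theta)\ge0 .
$$
Its equations are independent and have $O(Z)$ nonzero coefficients. Its optimal value is at most $\eta\phi^*$.

The vector of ones is feasible. Because of the last equation, $(\eta c,0,1)+\mathbf 1$ is a dual slack vector, and its entries lie in $[\frac12,2]$. These two vectors form a pair in $\mathcal N(\frac12)$.

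After $O(\ln\frac m\epsilon)$ stages the gap is at most $\epsilon\eta$, so
$$
\eta\langle c,x\rangle+\theta\le\eta\phi^*+\epsilon\eta .
$$
Hence $\langle c,x\rangle\le\phi^*+\epsilon$. This gives the first inequality, which is trivial if $c=0$. Also $\theta\le2\eta(m+2)+\epsilon\eta\le\epsilon/2$. The second inequality now follows from $\|b-A^T\mathbf 1\|\le2m\max_i\|a_i\|$. □

For $Z=O(m)$ the total is $\tilde O(m^2\ln\frac1\epsilon)$. No assumption is made on the sparsity pattern or on the condition number of $A$.

### 6.2 Problems in relative scale and truss design

Problem (4.2) needs neither an embedding nor a bound on the solution. The pair $(\mathbf 1,\mathbf 1+\frac12c)$ lies in $\mathcal A_{1/2}$ and belongs to $\mathcal N(\frac12)$.

Let $\delta\in(0,1]$. After $\lceil\log_2\frac{8m}\delta\rceil$ stages the gap is at most $\delta/4$. By (4.3), we then have $\psi^*-\psi(x)\le\delta/2\le\delta\psi^*/2$. So $x$ is exactly feasible and has relative accuracy $\delta$.

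Suppose that $L^\perp$ is the range of a matrix of full column rank with $O(Z)$ nonzero entries. Then Theorem 5 applies as in Section 6.1. The same is true if $L$ is such a range, after exchanging the roles of $x$ and $s$. In both cases the expected number of operations is
$$
\tilde O\left(mZ\ln\tfrac2\delta\right), \tag{6.2}
$$
whatever the numerical data are.

This covers both polyhedral applications of [17]. The first is to maximize a linear function subject to $\hat A^Tu=0$ and $\|u\|_\infty\le1$. Here $\hat A$ has full column rank and at most $Z$ nonzero entries, and the optimal value is positive. In the variable $x=(\mathbf 1+u,\mathbf 1-u)$ this is problem (4.2), once the objective is projected onto $L$ and normalized. The space $L^\perp$ is the range of $\left(\begin{smallmatrix}I&\hat A\\ I&0\end{smallmatrix}\right)$.

The second is truss topology design with $m$ bars and $n$ free nodes, which [17] reduces to
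$$
\min_y\left\{\max_{1\le k\le m}|\langle a_k,y\rangle|:\ \langle g,y\rangle=1\right\}.
$$
Here $g\ne0$ is the load, the vectors $a_k$ span the space, and each has at most four nonzero entries. This is problem (4.1) for the forms $\pm a_k$, and $L$ is the range of their matrix. Thus (6.2) gives $\tilde O(m^2\ln\frac2\delta)$ operations. For $m=O(n)$ this is $\tilde O(n^2\ln\frac2\delta)$, while the bound in [17] is $\tilde O(n^3+n^{2.5}/\delta)$.

### 6.3 Quadratic minimization over a box

Let $M$ be a symmetric positive semidefinite $n\times n$ matrix with at most $Z$ nonzero entries, where $Z\ge2n$, and let $c\ne0$. Consider the problem
$$
\min\{\phi(u)=\tfrac12\langle Mu,u\rangle+\langle c,u\rangle:\ \|u\|_\infty\le1\}.
$$
Let $m=2n$. Define $\mathcal A$ as the set of pairs $x=(\mathbf 1+u,\mathbf 1-u)$, $s=(s',s'')$ with $s'-s''=Mu+c$. It is monotone, because $\langle\Delta x,\Delta s\rangle=\langle M\Delta u,\Delta u\rangle$. For a nonnegative pair and an optimal $u^*$, convexity gives
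$$
\phi(u)-\phi(u^*)\le\langle s'-s'',u-u^*\rangle\le\langle x,s\rangle .
$$

The choice $u=0$, $s'=\|c\|_\infty\mathbf 1+c/2$, $s''=\|c\|_\infty\mathbf 1-c/2$ gives a pair in $\mathcal N(\|c\|_\infty/2)$. For $D=\operatorname{diag}(D_1,D_2)$, the equation $D\Delta x+D^{-1}\Delta s=(r_1,r_2)$ reduces to
$$
(M+D_1^2+D_2^2)\Delta u=D_1r_1-D_2r_2 .
$$
So Theorem 5 applies. We obtain a feasible $u$ with $\phi(u)-\phi(u^*)\le\epsilon\|c\|_\infty$ in $\tilde O(nZ\ln\frac1\epsilon)$ expected operations. Up to logarithms, this equals the conjugate gradient bound for the problem without the box.

All operation counts above refer to exact arithmetic. For a single sparse linear system, Kelner [9] recently obtained a corresponding bound on bit operations, with logarithmic dependence on the condition number and the accuracy. We do not know whether Lemma 2 has such a version.
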